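# The Complexity of the Projection Qualification for Dual Gauge Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund's duality theorem for gauge programs requires no constraint qualification. It assumes instead the *projection qualification*: the unit ball of the gauge and its polar have only closed linear images. We determine how far this condition is easy to verify. If the unit ball is given by inequalities in rational polynomials known to be convex, it is decidable in polynomial time. If a single variable is projected out, it is ∀ℝ-complete, and hence coNP-hard, for convex quadratic inequalities. It is also ∀ℝ-complete for spectrahedral unit balls. For second-order cone representable gauges and every fixed ρ > 1, it is ∀ℝ-hard even to distinguish the qualification from the existence of a finite multiplicative duality gap of at least ρ. Finally, we show that Freund's class of nonlinear convex quadratic objectives cannot be enlarged by another choice of qualified gauge, affine map or monotone transformation.

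**Key words:** gauge, duality, closed projections, existential theory of the reals.

## Introduction

Let $f:\mathbb R^n\to[0,\infty]$ be a closed gauge, that is, a lower semicontinuous, positively homogeneous convex function with $f(0)=0$. Its unit ball is $C=\{x\mid f(x)\le1\}$, and its polar is $f^\circ(y)=\sup_{x\in C}y^Tx$. Freund [5] studied the programs

$$\begin{aligned}
\text{P:}\quad&\text{minimize } f(x) &&\text{subject to } Mx\ge b,\\
\text{D:}\quad&\text{minimize } f^\circ(M^T\lambda) &&\text{subject to } b^T\lambda=1,\ \lambda\ge0,
\end{aligned}$$

with optimal values $z^*$ and $v^*$. We say that *strong duality* holds if $z^*=1/v^*$, where $1/0=\infty$ and $1/\infty=0$, and both values are attained whenever both are finite.

A convex set has the *projection property* if all its linear images are closed. The gauge satisfies the *projection qualification* (PQ) if $C$ and its polar $C^\circ$ both have this property. Theorem 2 of [5] states that PQ implies strong duality for every $M$ and $b$. Freund describes PQ as weak and easy to verify. No weaker condition yields the same conclusion for all real data (Remark 2), so the question that remains is the cost of verification.

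Sets with the projection property were studied by Klee [9], and more recently in [10]. Mirkil [11] showed that a closed convex cone has the property only if it is polyhedral, and Ramana [14] showed that recognizing polyhedral spectrahedra is coNP-hard. Together, these results make PQ coNP-hard for spectrahedral cones, which is the strongest earlier lower bound known to us. Pataki [12] gave certificates for good and bad duality behavior of a single semidefinite system. The later theory of gauge duality [3, 7] relies on relative interior conditions for individual programs.

This paper locates a boundary between easy and hard instances. When $C$ is given by convex polynomial inequalities, we characterize PQ and reduce it to polynomially many linear programs. When one variable is projected out of a system of convex quadratic inequalities, deciding PQ is complete for the universal theory of the reals. The same completeness holds for spectrahedra. For second-order cone representable gauges, the hardness extends to every condition that is implied by PQ and bounds the duality gap by a fixed factor.

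Section 1 collects the facts that we need. Section 2 gives the polynomial-time test, and Section 3 proves the lower bounds. Section 4 compares PQ with the relative interior condition, shows that its failure need not be visible in any rational program, and treats quadratic programming. The appendix states three results taken from the literature.

## 1. Preliminaries

We write $K=\{x\mid f(x)<\infty\}$ and $N=\{x\mid f(x)=0\}$. Thus $K$ is the cone generated by $C$, and $N$ is the recession cone of $C$. The Euclidean norm is $|\cdot|$.

**Remark 1.** $C^\circ$ has the projection property if and only if the following holds.

> (E) If $L$ is a subspace and $y^Tx\le1$ on $C\cap L$, then some $y'\in C^\circ$ agrees with $y$ on $L$.

If $C$ has the projection property, such a $y'$ exists whenever $y^Tx<1$ on $C\cap L$.

PROOF: A set has the projection property exactly when its sum with every subspace is closed. The first assertion therefore follows from $(C\cap L)^\circ=\operatorname{cl}(C^\circ+L^\perp)$.

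For the second, let $\Pi$ be the orthogonal projection onto $L^\perp$. The image of $C$ under $x\mapsto(\Pi x,y^Tx)$ is closed and omits $(0,1)$. Hence there are $w,\mu$ with $w^T\Pi x+\mu y^Tx<\mu$ on $C$. Taking $x=0$ gives $\mu>0$, and we put $y'=y+\Pi w/\mu$. ∎

**Remark 2.** If strong duality holds for all real $M$ and $b$, then $f$ satisfies PQ.

PROOF: Let $b\in\operatorname{cl}(AC)$. The constraints $Ax=b$ give $v^*\ge1$. Strong duality then provides a feasible $x$ with $f(x)\le1$, so $b\in AC$.

Next let $L$ and $y$ be as in (E). The constraints $x\in L$, $y^Tx\ge1$ give $z^*\ge1$. Strong duality provides $y'\in y+L^\perp$ with $f^\circ(y')\le1$. ∎

We call $f$ a *polynomial gauge with $k$ hidden variables* if it is presented by

$$C=\{x\mid (x,u)\in\hat C\text{ for some }u\in\mathbb R^k\},\qquad \hat C=\{z\mid q_i(z)\le0,\ i=1,\dots,p\}.$$

Here the $q_i$ are convex polynomials with $q_i(0)\le0$, given as lists of monomials with rational coefficients. If their degrees are at most two, $f$ is a *quadratic gauge*. In higher degree, convexity is assumed and not tested.

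Let $a_i=\nabla q_i(0)$. Let $B_i$ be the matrix such that $B_id$ lists the coefficients of the polynomial $z\mapsto d^T(\nabla q_i(z)-a_i)$. It is computable in polynomial time, and $B_id=0$ means that

$$q_i(z+td)=q_i(z)+t\,a_i^Td\quad\text{for all } z,t.$$

**Remark 3.** Suppose $q_i$ is constant on a nondegenerate segment, or bounded above on a ray, with direction $d$. Its restriction to that line is a convex polynomial in one variable and must be affine. Then $B_id=0$ by [15, Theorem 8.8]. In particular, the recession cone of $\hat C$ is the polyhedral cone

$$\{d\mid B_id=0,\ a_i^Td\le0\text{ for all }i\}.\tag{1}$$

The closedness assertion in the next lemma is known; see [4, 10].

**Lemma 1.** *Every linear image $A\hat C$ is closed. For rational $A$, one can compute in polynomial time a polyhedral cone $R$ such that $AR$ is the recession cone of $A\hat C$.*

PROOF: Suppose some $d\in\ker A$ belongs to (1) and has $a_j^Td<0$. Deleting inequality $j$ does not change the image, since that inequality can be restored by adding a large multiple of $d$. Repeat this step, using linear programming, for as long as possible. At the end, every recession direction in $\ker A$ is a lineality direction. Theorem 9.1 of [15] gives both assertions, with $R$ the cone (1) of the remaining system. ∎

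For a polynomial gauge, then, $C$ is closed and has the projection property, and PQ is equivalent to (E).

A *spectrahedron* is the solution set of a linear matrix inequality (LMI) $A_0+\sum z_iA_i\succeq0$. A *second-order cone inequality* has the form

$$z^TQz\le\alpha(z)\beta(z),\qquad\alpha(z)\ge0,\quad\beta(z)\ge0,$$

with $Q\succeq0$ and $\alpha,\beta$ affine. A rational factorization $Q=F^T\Delta F$, with $\Delta$ positive diagonal, turns it into the LMI

$$\begin{pmatrix}\alpha(z)\Delta^{-1}&Fz\\ z^TF^T&\beta(z)\end{pmatrix}\succeq0,\qquad\alpha(z)\ge0.\tag{2}$$

A closed gauge is *semidefinite* (or *second-order cone*) *representable* if $C$ is presented as a projection of a set defined by such inequalities with rational data. Quadratic gauges are of both kinds.

The class ∃ℝ consists of the problems reducible in polynomial time to real solvability of systems of integer polynomial equations and inequalities. It contains NP. The complements of its problems form the class ∀ℝ.

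## 2. Polynomial Gauges without Hidden Variables

In this section $k=0$. Let $I=\{i\mid q_i(0)=0\}$, and for $i\in I$ put

$$V_i=\{d\mid a_i^Td=0,\ B_id=0\}.$$

For such $i$, convexity and Remark 3 show that $q_i(td)\le0$ for some $t>0$ if and only if $a_i^Td<0$ or $d\in V_i$. For $J\subseteq I$ define

$$K_J=\{d\mid\text{for each } i\in J,\ a_i^Td<0\text{ or }d\in V_i\},\qquad H_J=\{d\mid a_i^Td\le0,\ i\in J\}.$$

Then $K=K_I$. For $x\in K$ and for a subspace $L$, let

$$J(x)=\{i\in I\mid x\in V_i\},\qquad J(L)=\{i\in I\mid K\cap L\subseteq V_i\}.$$

We have

$$K+\mathbb Rx=K_{J(x)}.\tag{3}$$

Indeed, the right side contains $K$ and is invariant under translation by $\mathbb Rx$. Conversely, if $d\in K_{J(x)}$, then $d+tx\in K$ for large $t$.

The next lemma uses the procedure of Abrams and Kerzner [2].

**Lemma 2.** *For each subspace $L$ there is $x^L\in K\cap L$ with $J(x^L)=J(L)$ and $q_i(x^L)<0$ for all $i\notin J(L)$. If $K\cap L\not\subseteq N$, we can choose $x^L\notin N$. The cone $\operatorname{cl}(K\cap L)$ is polyhedral. For rational $L$, this cone and $J(L)$ are computable in polynomial time.*

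PROOF: Start with $J=\emptyset$, and put

$$G=L\cap H_I\cap\bigcap_{i\in J}V_i.$$

As long as $J\subseteq J(L)$, we have $K\cap L\subseteq G$. If $a_i^Td=0$ throughout $G$ for some $i\in I\setminus J$, then $i\in J(L)$. Add $i$ to $J$, update $G$, and repeat. Each test is a linear program in the original data.

At termination some $d\in G$ has $a_i^Td<0$ for all $i\in I\setminus J$. For every $x\in G$ and $\varepsilon>0$ we then have $x+\varepsilon d\in K\cap L$ and $J(x+\varepsilon d)=J$. Hence $J=J(L)$ and $G=\operatorname{cl}(K\cap L)$. A small positive multiple of $x+\varepsilon d$ serves as $x^L$. It lies outside the closed cone $N$ if $x\notin N$ and $\varepsilon$ is small. ∎

The subspace $V=\bigcap_{i\in J(\mathbb R^n)}V_i$ contains $C$, and the $q_i$ with $i\in J(\mathbb R^n)$ vanish on it. Deleting these inequalities and working in $V$ does not change $K$ or $N$. Nor does it affect PQ, since $C^\circ$ is the sum of $V^\perp$ and the polar of $C$ in $V$. Computationally, we only add the equations of $V$ to each linear system.

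We may therefore assume that some $x^0$ has $q_i(x^0)<0$ for all $i$. Adding small multiples of $x^0$ to points of $H_J$ shows that

$$\operatorname{cl}K_J=H_J.\tag{4}$$

**Theorem 1.** *A polynomial gauge without hidden variables satisfies PQ if and only if $K+\mathbb Rx$ is closed for every $x$ with $0<f(x)<\infty$.*

PROOF: Assume the closedness condition, and let $y^Tx\le1$ on $C\cap L$. By Remark 1 and Lemma 1, we may suppose that $y^Tx=1$ at some point of $C\cap L$. That point is not in $N$, so we can take $x^L\notin N$. With $J=J(L)$, relations (3) and (4) give $K_J=H_J$.

Consider the system

$$z\in L,\qquad a_i^Tz\le0\quad(i\in J),\qquad q_i(z)\le0\quad(i\notin J).\tag{5}$$

A solution lies in $H_J=K_J$ and in $K_{I\setminus J}$, hence in $K\cap L$. Thus $z\in V_i$ and $q_i(z)=0$ for $i\in J$. Every solution of (5) therefore belongs to $C\cap L$ and satisfies $y^Tz\le1$.

The point $x^L$ solves (5) and satisfies its nonlinear inequalities strictly. By the Kuhn–Tucker theorem [15, Theorem 28.2], there is $w\in L^\perp$ such that $(y+w)^Tz\le1$ for all $z$, in $L$ or not, that satisfy the inequalities of (5). These include all $z\in C$, because $a_i^Tz\le q_i(z)$ for $i\in J$. So $y+w\in C^\circ$, and (E) holds.

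Conversely, assume (E), and let $f(x)=1$. The set

$$\Sigma=\{y\in C^\circ\mid y^Tx=1\}$$

is nonempty, by (E) with $L=\mathbb Rx$. It is a hyperplane section of the normal cone of $C$ at $x$. Since $x^0$ is a Slater point, that cone is generated by the active gradients. Hence $\Sigma$ is a polyhedron.

Suppose $d$ lies in the closure of $K+\mathbb Rx$ but not in $K+\mathbb Rx$. A recession direction $w$ of $\Sigma$ is nonpositive on $K$ and vanishes at $x$, so $w^Td\le0$. As $\Sigma$ is a polyhedron, $y^Td$ is bounded above on $\Sigma$.

Now fix $y_0\in\Sigma$, and let $L$ be the plane spanned by $x$ and $d$. Every point $\alpha x+\beta d$ of $C$ has $\beta\le0$. For each $\theta\ge0$, the functional

$$\alpha x+\beta d\mapsto y_0^T(\alpha x+\beta d)+\theta\beta$$

is therefore at most 1 on $C\cap L$. By (E) it extends to some $y\in\Sigma$, and $y^Td=y_0^Td+\theta$. This contradicts the bound. ∎

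**Theorem 2.** *For polynomial gauges without hidden variables, PQ is decidable in polynomial time.*

PROOF: After the reduction to $V$, we claim that PQ fails exactly when some $i\in I$ satisfies both of the following:

(a) $K\cap V_i\not\subseteq N$;

(b) some $d\in H_{J(V_i)}$ has $a_i^Td=0$ and $B_id\ne0$.

If PQ fails, Theorem 1, (3) and (4) give $x\in K\setminus N$ and $d\in H_{J(x)}\setminus K_{J(x)}$. Some $i\in J(x)$ then has $a_i^Td=0$ and $B_id\neq0$. Since $x\in K\cap V_i$, condition (a) holds and $J(V_i)\subseteq J(x)$. This inclusion gives (b).

Conversely, (a) and Lemma 2 give $x\in K\setminus N$ with $J(x)=J(V_i)$. This set contains $i$, so (b) shows that $K_{J(x)}$ is not closed.

By Lemma 2 and (1), condition (a) compares two polyhedral cones given by inequalities. Condition (b) requires two linear programs for each row of $B_i$. ∎

Condition (b) resembles Wolkowicz's test for badly behaved constraints in a fixed convex program [17]. Here the linear constraints are not fixed, and the test covers all of them at once.

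For Freund's example $C=\{x\mid x_1^2\le2x_2\}$ we have $V_1=\{0\}$, so PQ holds. For $C=\{x\mid x_1^2\le2x_2,\ |x_3|\le1\}$, the point $(0,0,1)$ violates the condition of Theorem 1. Thus the maximum of two gauges satisfying PQ need not satisfy it.

## 3. Gauges with Hidden Variables or Conic Inequalities

We begin with the upper bound.

**Lemma 3.** *For semidefinite representable closed gauges, deciding PQ belongs to ∀ℝ.*

PROOF: By Theorem 10(i) of the appendix, $C^\circ$ has a semidefinite representation of polynomial size. PQ fails exactly when, for $G=C$ or $G=C^\circ$, there are $A\in\mathbb R^{n\times n}$ and $b$ with $b\in\operatorname{cl}(AG)\setminus AG$.

The relation $b\notin AG$ says that a semidefinite system is unsolvable. By the bipolar theorem, $b\in\operatorname{cl}(AG)$ says that $b^T\lambda\le1$ on the nonempty set $\{\lambda\mid A^T\lambda\in G^\circ\}$. Theorem 10 expresses each statement as the solvability of a semidefinite system of polynomial size, with coefficients affine in $A$ and $b$. Treat $A$ and $b$ as unknowns, and replace each condition $Z\succeq0$ by $Z=WW^T$. This gives an existential sentence of polynomial length. ∎

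Our lower bounds start from the following problem, which is ∃ℝ-hard by Theorem 8.

> ROOT: Do given integer polynomials $h_1,\dots,h_s$ of degree at most two have a common zero in $[-1,1]^\nu$?

We first convert it into a containment problem with a margin. The use of repeated squaring to obtain such a margin is standard; see [16].

**Lemma 4.** *From an instance of ROOT one can compute in polynomial time rational convex quadratics $q_0,\dots,q_p$, all negative at the origin, and an integer $\ell$ in unary, with the following properties. Put*

$$S=\{x\mid q_i(x)\le0,\ i\ge1\},\qquad T=\{x\mid q_0(x)\le0\}.$$

*Then $S$ is compact, $q_0(0)\le-1$, and:*

*(i) if there is no common zero, then $q_0<0$ on $S$;*

*(ii) if there is a common zero, then $y^T\bar x\ge1+2^{-2^\ell}$ for some $\bar x\in S$ and $y\in T^\circ$.*

PROOF: We may assume $\nu\ge2$. Put $\varepsilon_j=4^{-2^j}$. Theorem 9, applied to $\sum h_j^2$, gives a polynomially bounded $r\ge1$ such that $\max_j|h_j|>\varepsilon_r$ on the cube unless there is a common zero.

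Introduce variables $\delta_1,\dots,\delta_r$, and set $\delta_0=1/4$. Append the polynomials $\delta_j-\delta_{j-1}^2$ to the list of $h_j$. Let $\zeta$ be the vector of old and new variables, and let

$$\Omega=[-1,1]^\nu\times[-\tfrac14,\tfrac14]^r.$$

Choose positive integers $\Gamma,\Lambda$ of polynomial bit length such that every $\Gamma|\zeta|^2\pm h_j(\zeta)$ is convex and is less than $\Lambda$ on $\Omega$. With $x=(\zeta,\eta)$, define $S$ by

$$\zeta\in\Omega,\qquad\eta\le1,\qquad\Gamma|\zeta|^2\pm h_j(\zeta)\le\eta+\Lambda\quad\text{for all }j,$$

and put

$$q_0(x)=\Gamma|\zeta|^2+\delta_r/4-\eta-\Lambda.$$

All inequalities are strict at the origin, $q_0(0)\le-1$, and $S$ is compact.

Suppose $x\in S$ and $q_0(x)\ge0$. Then $|h_j(\zeta)|\le\delta_r/4$ for the whole list. Since $|\delta_{j-1}+\varepsilon_{j-1}|\le1/2$,

$$|\delta_j-\varepsilon_j|\le\delta_r/4+\tfrac12|\delta_{j-1}-\varepsilon_{j-1}|.$$

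As $\delta_0=\varepsilon_0$, we obtain $|\delta_r-\varepsilon_r|\le\delta_r/2$, and so $\delta_r\le2\varepsilon_r$. Thus $\max_j|h_j(\zeta)|\le\varepsilon_r/2$, and a common zero exists. This proves (i).

Given a common zero, extend it to $\bar\zeta$ by $\delta_j=\varepsilon_j$, and put $\bar\eta=\Gamma|\bar\zeta|^2-\Lambda$. Then $\bar x=(\bar\zeta,\bar\eta)\in S$ and $q_0(\bar x)=\varepsilon_r/4$. The number

$$\gamma=\nabla q_0(\bar x)^T\bar x-q_0(\bar x)=\Gamma|\bar\zeta|^2+\Lambda$$

lies in $[\Lambda,2\Lambda]$. By the gradient inequality, $y=\nabla q_0(\bar x)/\gamma$ belongs to $T^\circ$. Moreover,

$$y^T\bar x=1+q_0(\bar x)/\gamma\ge1+\varepsilon_r/(8\Lambda).$$

This gives (ii) with a polynomially bounded $\ell$. ∎

**Theorem 3.** *Deciding PQ is ∀ℝ-complete for each of the following classes:*

*(i) quadratic gauges with one hidden variable, even when $C$ is compact;*

*(ii) gauges whose unit ball is a rational spectrahedron with $A_0\succ0$.*

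In (i) the set $C$ always has the projection property. In (ii) the set $C^\circ$ is compact. Each half of PQ is therefore hard on its own.

PROOF: Membership follows from Lemma 3. For hardness, take the data of Lemma 4. In each class we construct a gauge that satisfies PQ exactly when there is no common zero.

If there is a common zero, then $q_0(\bar x)>0>q_0(0)$. Hence $q_0$ vanishes at some $\hat x$ strictly between $0$ and $\bar x$, and $\hat x$ is interior to $S$. Convexity gives $\nabla q_0(\hat x)^T\hat x>0$. Put

$$\hat y=\nabla q_0(\hat x)/(\nabla q_0(\hat x)^T\hat x).$$

Then $\hat y^T\hat x=1$ and $\hat y\in T^\circ$, and $\hat y^Tx<1$ wherever $q_0(x)<0$.

(i) Let

$$C=\{(x,t)\mid x\in S,\ t\le1,\text{ and } q_0(x)\le u,\ u^2\le t\text{ for some }u\}.$$

This is the compact set on which $x\in S$, $0\le t\le1$ and $q_0(x)\le\sqrt t$. If there is no common zero, then $C=S\times[0,1]$. The cone $K$ is a closed halfspace, and PQ holds by Theorem 1.

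If there is a common zero, consider the constraints $\hat y^Tx\ge1$ and $-t\ge0$. The section of $C$ at $t=0$ is $S\cap T$, so $z^*=1$. A feasible dual vector has the form $(1,\lambda)$ with $\lambda\ge0$. For small $\varepsilon>0$, the point

$$\big((1+\varepsilon)\hat x,\ q_0((1+\varepsilon)\hat x)^2\big)$$

belongs to $C$, and its last coordinate is $O(\varepsilon^2)$. Consequently

$$f^\circ(\hat y,-\lambda)\ge1+\varepsilon-\lambda\,O(\varepsilon^2)>1$$

for sufficiently small $\varepsilon$. No feasible dual vector has value 1. Strong duality fails, and by Freund's theorem so does PQ.

(ii) Let

$$C=\{(x,t)\mid x\in S,\ t+2\ge0,\ (t+2)q_0(x)\le-1\}.\tag{6}$$

Write $q_0(x)=x^TF^T\Delta Fx-\beta(x)$, with $\beta$ affine. By a Schur complement, the last two inequalities are equivalent to

$$\begin{pmatrix}\Delta^{-1}&Fx&0\\ x^TF^T&\beta(x)&1\\0&1&t+2\end{pmatrix}\succeq0.$$

The set $S$ is described by blocks (2) with $\alpha=1$. All blocks are positive definite at the origin.

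If there is no common zero, then $q_0\le-\kappa$ on $S$ for some $\kappa>0$. In that case $C$ is the sum of the compact set $C\cap\{t\le1/\kappa\}$ and the ray in direction $(0,1)$. All its linear images are closed, so PQ holds.

If there is a common zero, then $\hat y^Tx<1$ on $C$. However, for each $\theta\in(0,1)$ we have $(\theta\hat x,t)\in C$ for large $t$. The image of $C$ under $(x,t)\mapsto\hat y^Tx$ is therefore not closed. ∎

The set (6) is defined by convex quadratics and one cubic, with no hidden variable. So the convexity of the polynomials in Theorem 2 cannot be weakened to the convexity of the set they define, unless P = ∃ℝ.

**Remark 4.** In construction (i), the only nonlinear inequality active at the origin is $u^2\le t$. At least one such inequality is needed for PQ to fail. Without one, the cone generated by $\hat C$ is polyhedral, so $\hat C$ satisfies (E) by Theorem 1. Applying this to $L\times\mathbb R^k$ and $(y,0)$ gives (E) for $C$, for every $k$.

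**Remark 5.** Two nonlinear inequalities and one hidden variable suffice for coNP-hardness. Given a graph and an integer $\kappa\ge1$, let $S=[-1,1]^\nu$ and

$$q_0(x)=\sum_{\text{edges }ij}(x_i-x_j)^2-4\kappa+2.$$

Construction (i) then satisfies PQ exactly when no cut has $\kappa$ or more edges. For the hardness of such containment problems, see Freund and Orlin [6].

The failures in Theorem 3 concern attainment. One might hope for an easier condition that is still implied by PQ and merely keeps the duality gap small. The next theorem excludes this unless P = ∃ℝ. Its term $\sqrt{st}$ comes from Duffin's classical example of a duality gap.

**Theorem 4.** *Fix $\rho>1$. For second-order cone representable closed gauges, it is ∀ℝ-hard to distinguish the following cases:*

*(a) $f$ satisfies PQ;*

*(b) some program P with two linear inequalities has finite $z^*$ and $v^*$ with $z^*v^*\ge\rho$.*

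*Hence every property of these gauges that is implied by (a) and excludes (b) is ∀ℝ-hard to decide.*

PROOF: Take the data of Lemma 4, and let $g$ and $g_0$ be the gauges of $S$ and $T$. Both are finite. Choose a polynomially bounded $j$ such that $\delta=2^{-2^j}$ satisfies $2^{-2^\ell}/\delta\ge\rho$. Define the closed convex set

$$C=\{(x,\tau,s,t)\mid\tau\le1,\ s,t\ge0,\ g(x)\le\tau+\delta,\ g_0(x)\le\tau+\delta+\sqrt{st}\}.$$

We first give a representation of polynomial size. Write $q_i(x)=x^TQ_ix+a_i^Tx-c_i$. The condition $g(x)\le\sigma$ is equivalent to

$$x^TQ_ix\le\sigma(c_i\sigma-a_i^Tx),\qquad\sigma\ge0,\qquad c_i\sigma-a_i^Tx\ge0\qquad(i\ge1),$$

and $g_0$ is treated in the same way. Replace $\sqrt{st}$ by a hidden variable $u$ with $u^2\le st$. Replace $\delta$ by a hidden variable $e\ge0$ subject to

$$w_0=2e,\qquad w_{i-1}^2\le ew_i,\quad w_i\ge0\quad(1\le i\le j),\qquad w_j\le1.$$

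The least possible $w_j$ is $2^{2^j}e$, so this system is solvable exactly when $0\le e\le\delta$.

If there is no common zero, then $g_0\le g$. Hence $C=E\times\mathbb R^2_+$, where $E$ is compact and has the origin in its interior. Then $C^\circ=E^\circ\times\mathbb R^2_-$. Each of these sets is the sum of a compact set and a polyhedral cone, so PQ holds.

If there is a common zero, take $\bar x$ and $y$ from Lemma 4 and impose

$$y^Tx-\tau\ge1,\qquad-s\ge0.$$

On $C\cap\{s=0\}$ we have $y^Tx-\tau\le g_0(x)-\tau\le\delta$, with equality at $(0,-\delta,0,0)$. Thus $z^*=1/\delta$.

The dual value of $(1,\lambda)$, where $\lambda\ge0$, is $\sup_C(y^Tx-\tau-\lambda s)$. It is finite because $(x,\tau)$ is bounded on $C$. For every $s>0$, the point $(\bar x,1,s,t)$ belongs to $C$ when $t$ is large. Letting $s\to0$ gives $v^*\ge y^T\bar x-1\ge2^{-2^\ell}$. Therefore $z^*v^*\ge\rho$. ∎

## 4. Applications

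### A. The Relative Interior Condition

Let $X=\{x\mid Mx\ge b\}$ and $Y=\{M^T\lambda\mid\lambda\ge0,\ b^T\lambda\ge1\}$. Lemma 2 of [5] obtains strong duality for an individual program from

$$\operatorname{ri}X\cap\operatorname{ri}K\ne\emptyset,\qquad\operatorname{ri}Y\cap\operatorname{ri}(\operatorname{dom}f^\circ)\neq\emptyset.\tag{7}$$

Freund regards (7) as more cumbersome to verify than PQ. For quadratic gauges with hidden variables, Theorem 3 and the following result reverse that comparison in the worst case.

**Theorem 5.** *For polynomial gauges with any number of hidden variables, and rational $M$ and $b$, condition (7) is decidable in polynomial time.*

PROOF: Let $\pi$ delete the hidden variables. Lemma 2, applied to $\hat C$, computes the polyhedral closure $G$ of the cone generated by $\hat C$. Linear maps commute with relative interiors, so $\operatorname{ri}K=\operatorname{ri}(\pi G)$. Lemma 1 computes a polyhedral cone $R$ with $N=\pi R$. By [15, Corollary 14.2.1],

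$$\operatorname{ri}(\operatorname{dom}f^\circ)=\operatorname{ri}N^\circ,\qquad N^\circ=\{y\mid(y,0)\in R^\circ\}.$$

Each of the four sets in (7) is therefore a linear image of the relative interior of an explicit polyhedron. Linear programming finds the implicit equations of these polyhedra and then tests the two intersections. ∎

### B. Programs with Rational Data

Remark 2 fails if only rational programs are allowed.

**Theorem 6.** *There is a gauge on $\mathbb R^3$, whose unit ball is a rational spectrahedron, that violates PQ although strong duality holds for all rational $M$ and $b$.*

PROOF: Use (6) with $q_0(x)=|x|^2-1$ and

$$S=\{x\in\mathbb R^2\mid|x|^2+(x_2-\tfrac12)^2\le1\}.$$

This ellipse lies in the unit disc and meets the circle only at $(\pm\sqrt3/2,1/2)$. The projection of $C$ onto the $x$-plane is $S$ without these two points, so PQ fails.

If $X$ is empty, Farkas' lemma gives $v^*=0$. If $z^*=0$, weak duality gives $v^*=\infty$. Since $f$ is finite, the remaining case is $0<z^*<\infty$. There the Kuhn–Tucker theorem gives $\lambda\ge0$ with $f^\circ(M^T\lambda)\le1$ and $b^T\lambda=z^*$. So D attains the value $1/z^*$.

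It remains to prove that P attains its value. If $(0,0,1)$ is not a recession direction of $X$, this follows from compactness. Otherwise, let $X_0$ be the projection of $X$ onto the $x$-plane, a rational polyhedron, and let $g$ be the gauge of $S$. As $t\to\infty$, $f(x,t)$ decreases to $g(x)$, and it reaches this value if $|x|<g(x)$. Hence $z^*=g(x^*)$ for a minimizer $x^*\ne0$ of $g$ on $X_0$, and it suffices to show that $|x^*|<g(x^*)$.

Suppose $|x^*|=g(x^*)$. Since $g\ge|\cdot|$ and both functions are differentiable at $x^*$, their gradients agree there. Thus $x^*$ is also the minimum-norm point of $X_0$, which is rational. But $x^*$ is a positive multiple of $(\pm\sqrt3,1)$, a contradiction. ∎

### C. Convex Quadratic Programming

Let $h(x)=\frac12x^TQx+c^Tx$ with $Q\succeq0$. Freund converts $h$, by a monotone transformation, into a norm of an affine function when $c$ lies in the range of $Q$. He treats $Q=0$ by the transformation $\max\{h,0\}$. No other case can be reached in this way under PQ.

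**Theorem 7.** *Let $Q\ne0$, and suppose $c$ is not in the range of $Q$. Let $f$ be a closed gauge such that $f(Gx+d)=\psi(h(x))$ for all $x$, where $G$ is a matrix, $d$ is a vector, and $\psi:\mathbb R\to\mathbb R$ is nondecreasing and nonconstant. Then $C$ does not have the projection property.*

PROOF: Choose $e_2$ with $Qe_2=0$ and $c^Te_2=1$. Choose $e_1$ with $e_1^TQe_1=2$, and subtract a multiple of $e_2$ so that $c^Te_1=0$. Then $h(\alpha e_1+\beta e_2)=\alpha^2+\beta$. The function $\psi(\beta)=f(\beta Ge_2+d)$ is convex, nondecreasing and nonconstant. It therefore grows at least linearly as $\beta\to\infty$.

For small $t>0$, homogeneity gives

$$f(Ge_1-t^{-1}Ge_2+td)=t\psi(0)\le1.$$

Thus $Ge_1$ lies in the closure of $C+\mathbb RGe_2$. If that set were closed, we would have $f(Ge_1+\beta Ge_2)\le1$ for some $\beta$. Subadditivity would then give

$$\psi(s^2+\beta s)\le s+\psi(0)\quad\text{for all } s>0,$$

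contradicting the growth of $\psi$. ∎

## Appendix: Results from the Literature

**Theorem 8** (Abrahamsen, Adamaszek and Miltzow [1]). *Deciding whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$ is ∃ℝ-complete.*

An affine change of variables reduces this problem to ROOT.

**Theorem 9** (a special case of Jeronimo, Perrucci and Tsigaridas [8]). *Let $g$ be an integer polynomial of degree at most four in $\nu\ge2$ variables, with coefficients of absolute value at most $H$. If $g$ is positive on $[-1,1]^\nu$, its minimum there is at least $(16\cdot4^\nu\max\{H,6\nu\})^{-\nu8^\nu}$.*

**Theorem 10** (Ramana [13]). *Let an LMI in $z$ with real coefficients be given. There are explicit systems of linear equations and LMIs, of polynomial size and with coefficients affine in the given data, with the following properties.*

*(i) If the LMI is solvable, the first system is solvable exactly when $c^Tz\le1$ for all solutions $z$. The vector $c$ enters this system only as a right-hand side.*

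*(ii) The second system is solvable exactly when the LMI is not.*

## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *J. ACM* 69 (2022).

[2] R. A. Abrams and L. Kerzner, "A simplified test for optimality," *J. Optim. Theory Appl.* 25 (1978).

[3] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander and K. J. MacPhee, "Foundations of gauge and perspective duality," *SIAM J. Optim.* 28 (2018).

[4] E. G. Belousov and D. Klatte, "A Frank–Wolfe type theorem for convex polynomial programs," *Comput. Optim. Appl.* 22 (2002).

[5] R. M. Freund, "Dual gauge programs, with applications to quadratic programming and the minimum-norm problem," *Math. Programming* 38 (1987).

[6] R. M. Freund and J. B. Orlin, "On the complexity of four polyhedral set containment problems," *Math. Programming* 33 (1985).

[7] M. P. Friedlander, I. Macêdo and T. K. Pong, "Gauge optimization and duality," *SIAM J. Optim.* 24 (2014).

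[8] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.* 23 (2013).

[9] V. Klee, "Asymptotes and projections of convex sets," *Math. Scand.* 8 (1960).

[10] J. E. Martínez-Legaz, D. Noll and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem," arXiv:1805.03451.

[11] H. Mirkil, "New characterizations of polyhedral cones," *Canad. J. Math.* 9 (1957).

[12] G. Pataki, "Bad semidefinite programs: they all look the same," *SIAM J. Optim.* 27 (2017).

[13] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," *Math. Programming* 77 (1997).

[14] M. V. Ramana, "Polyhedra, spectrahedra, and semidefinite programming," *Fields Inst. Commun.* 18 (1998).

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

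[16] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.* 60 (2017).

[17] H. Wolkowicz, "Geometry of optimality conditions and constraint qualifications: the convex case," *Math. Programming* 19 (1980).
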